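# THINK FIRST, TALK LAST: HOW OFTEN MUST A DEBATE GATE SWITCH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A debate gate decides in each round whether agents see their peers' answers. In the answer-stability model of multi-agent debate, the optimal gate is known for questions with two options. We ask how often a gate must switch when there are more, and find that in large groups this depends on how agents take turns. If they update simultaneously, no fixed number of switches suffices. For every $m$, there is a four-option question on which all schedules with at most $m$ switches lose the vote at every horizon, while a pulsed schedule makes almost every agent correct. Pulsing also accelerates the spread of a rare, stable answer, by a factor whose sharp universal bound is about $1.27$. If agents instead speak one after another, a single switch maximizes the final correct share for every question and horizon: the gate stays closed and then stays open. In that protocol, $2K-4$ switches suffice to win any $K$-option vote that can be won.

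## 1 INTRODUCTION

Multi-agent debate lets several language-model agents revise their answers after seeing each other's (Du et al., 2023). Anonymous (2027) models debate through the probability of generating each answer and the probability of keeping it under revision. Interaction then favors stable answers whether or not they are correct, which leads that paper to introduce a gate on peer information. For two options, it proves that an oracle should open the gate exactly when the correct share exceeds its baseline probability.

With more options, the correct answer can be more stable than one rival and less stable than another. Interaction helps against the first and hurts against the second, so its timing matters. Since there are exponentially many schedules, we ask: *how many times must a gate switch to get the most out of a debate?*

We study the original simultaneous protocol and a sequential variant with the same parameters, equilibria, and number of model calls. We prove three kinds of results.

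- **No switching bound for simultaneous debate.** With four options, winning can require a number of switches proportional to the length of the shortest winning debate. Both gates of Anonymous (2027) fail on these questions at every horizon.

- **A sharp limit on acceleration.** Closing the gate periodically can help even when the correct answer is the most stable one. For a rare correct answer, we determine the largest possible speed-up.

- **One switch for sequential debate.** For any number of options, independent revision followed by uninterrupted debate maximizes the correct share. We also bound the number of switches needed to win the vote, independently of the horizon.

## 2 Related work

**Gating and Timing in Debate.** The closest result is Theorem 5.3 of Anonymous (2027), which covers two options and every group size. We treat more options in the large-group limit. Morandi (2026) uses a sequential test to decide when a debate should stop. Gupta (2026) schedules interventions that insert the correct answer, which a gate cannot do. Bernstein et al. (2018) found experimentally that intermittent interaction benefits human groups. Sequential and simultaneous speaking have been compared empirically by Chan et al. (2024) and Zargari Marandi (2026).

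**Switching in Optimal Control.** Ron et al. (2014) study optimal switching between linear consensus protocols and obtain structural results in dimensions two and three. Our sequential recursion resembles the selection–mutation model of Kingman (1978). For a different mutation model, Belavkin et al. (2012) derive optimal one-generation controls and study longer horizons numerically. We know of no earlier theorem that gives our single-switch result in arbitrary dimension.

**Sources of the Techniques.** That alternating losing strategies can win is Parrondo's paradox (Harmer & Abbott, 1999). The convexity effect behind our construction is known in ecology as relative nonlinearity (Armstrong & McGehee, 1980). We linearize a ratio objective as in Dinkelbach (1967). The use of log-convexity in renewal equations goes back to Kaluza (1928). Our bound for the vote adapts the classical sign-variation theory of tridiagonal systems, surveyed by Margaliot & Sontag (2019).

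## 3 Problem Setting

We use the model of Anonymous (2027). A question has $K\ge2$ options, a correct answer $g$, and a baseline distribution $p$ with positive entries. Answer $b$ has redraw probability $\alpha_b\in(0,1]$ and stability $s_b=1-\alpha_b$. Write $S=\operatorname{diag}(s)$.

Each of $N$ agents draws an initial answer from $p$ and revises it in rounds $t=0,\dots,n-1$. An agent holding $b$ keeps it with probability $s_b$. Otherwise it draws from $(1-\rho_t)p+\rho_t\mu$, where $\mu$ is the distribution of the answers shown to it. The output is a plurality of the final answers. Let $\mu_t$ be the group's empirical distribution after $t$ revisions.

**Gates.** Fix $\bar\rho\in(0,1)$. A round is *closed* if $\rho_t=0$ and *open* if $\rho_t=\bar\rho$. A *schedule* is a sequence in $[0,\bar\rho]$, and a *switch* is an index with $\rho_{t+1}\ne\rho_t$. A *policy* may choose $\rho_t$ from the history and the correct label. *Always debate* opens every round. The *oracle gate* opens when $\mu_{t,g}>p_g$. The *baseline-mode gate* opens when the share of the mode of $p$ exceeds its baseline probability by more than a fixed nonnegative threshold.

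**Simultaneous Debate.** In the original protocol, everyone is shown the previous round. Put $a_t=\alpha\cdot u_t$ and $z_t=\rho_ta_t$. The large-group shares satisfy $u_0=p$ and

$$u_{t+1}=(S+z_tI)u_t+(1-\rho_t)a_tp. \tag{1}$$

**Sequential Debate.** In our variant, agents speak in a fresh uniformly random order each round. Each is shown the answers already given in that round, and the first speaker uses $\mu=p$. The large-group shares satisfy $u_0=p$ and $u_{t+1}=Su_t+a_t[(1-\rho_t)p+\rho_tu_{t+1}]$, that is,

$$u_{t+1}=\frac{Su_t+(1-\rho_t)a_tp}{1-z_t}. \tag{2}$$

For a constant weight, (1) and (2) have the same fixed points. Both protocols use $N(n+1)$ calls.

**Lemma 3.1 (Finite groups).** *Fix a question, a horizon $n$, and either protocol. Let $u_t$ follow the corresponding recursion with the weights actually chosen by a policy. Then $\mathbb E\max_{t\le n}\|\mu_t-u_t\|_1\to0$ as $N\to\infty$, uniformly over policies.*

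Thus observing a large group gives no asymptotic advantage in correct share over the best schedule. If $g$ is the unique leader of $u_n$, accuracy tends to one. If a rival is strictly ahead, it tends to zero.

## 4 Theoretical Analysis of Simultaneous Debate

### 4.1 The Number of Switches

**Theorem 4.1 (No switching bound).** *Fix $\bar\rho\in(0,1)$ and $\xi\in(0,1/4)$. There is a constant $C$ such that, for every $m\ge1$, some question with $K=4$ has the following properties under (1).*

*(a) Every schedule with at most $m$ switches has $u_{n,g}<\xi$, whatever its length $n$.*

*(b) Some schedule of at most $Cm$ open or closed rounds ends with $u_{n,g}>1-\xi$. Such a share is also attainable at every sufficiently large horizon.*

*(c) At every horizon, the accuracies of the oracle gate and the baseline-mode gate tend to zero as $N\to\infty$.*

Table 1: Switching requirements in large groups.

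| Protocol | Goal | Switches | Result |
|---|---|---|---|
| Simultaneous | Maximize the share, or win the vote | Unbounded for $K=4$ | Theorem 4.1 |
| Sequential | Maximize the share | At most $1$ | Theorem 5.1 |
| Sequential | Win the vote | At most $2K-4$ | Theorem 5.2 |

**Interpretation.** Part (a) covers every constant interaction strength up to $\bar\rho$, stopped at any time. A question can therefore be lost at all of these equilibria, and all along the way to them, yet be won by gating. By (b) and (c), the optimal two-option rule can lose all of the attainable accuracy when there are four options.

### 4.2 Proof Overview

By (1), existing copies of answer $b$ multiply by $s_b+z_t$ in round $t$. Only agents that redraw can copy, so $z_t$ is large when many agents hold unstable answers.

Take a common wrong answer $f$ that is never retained, an uncommon wrong answer $r$ of intermediate stability, and a very rare, more stable correct answer. With the gate open, $r$ spreads and pushes $z_t$ down to about $\alpha_r$. Closed rounds can keep $r$ uncommon, so that $z_t$ alternates between $0$ and nearly $\bar\rho$.

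In both cases the average of $\log(s_r+z_t)$ can be held near zero. But $\log(s_g+z)$ is a strictly convex function of $\log(s_r+z)$, so alternation makes $g$ grow faster. For example, with $s_r=1/2$ and $s_g,\bar\rho$ near one, its growth factor rises from about $1.5$ to about $2^{\log2/\log3}\approx1.549$.

To turn this gain into a different outcome, we add a still rarer and more stable rival $h$. We choose it so that pulsing raises its growth exponent by a smaller factor than that of $g$. Then $g$ spreads first under pulsing, while $h$ blocks it under any schedule with few switches. Appendix B gives the proof.

### 4.3 How Much Time Pulsing Saves

Suppose now that $g$ is the uniquely most stable answer. Fix a distribution $p^0$ on the rivals, and let $p=(1-\varepsilon)p^0+\varepsilon e_g$, where $e_g$ is the unit vector of $g$. Define

$$\Phi(z)=\sum_{b\ne g}\frac{\alpha_bp^0_b}{\alpha_b-z},\qquad x^\star=\frac{1-(1-\bar\rho)\Phi(\alpha_g)}{\bar\rho},$$

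and assume $x^\star>0$. This is the share at which $g$ settles under always debate if it is present initially but never freshly generated (Lemma B.3).

Fix a target $x\in(0,x^\star)$. Let $\tau_{\rm open}$ be the number of rounds that always debate needs to reach $u_{n,g}\ge x$. Let $\tau_{\rm gate}$ be the minimum over all schedules.

**Theorem 4.2 (Sharp speed-up).** *Under (1),*

$$\limsup_{\varepsilon\downarrow0}\frac{\tau_{\rm open}}{\tau_{\rm gate}}\le\kappa:=\sup_{0<\Lambda<1}\frac1{1+\Lambda}\left(1+\frac{\log(1+\Lambda)}{\Lambda\log(1+1/\Lambda)}\right)\approx1.27.$$

*Conversely, for every $\kappa'\in(1,\kappa)$ and $x\in(0,1)$, there are $\bar\rho$ and such a family with $K=3$ for which $\tau_{\rm open}\ge\kappa'\tau_{\rm gate}$ for all small $\varepsilon$. In that family, all schedules with $o(\log(1/\varepsilon))$ switches also need at least $\kappa'\tau_{\rm gate}$ rounds.*

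The constant does not depend on the number of rivals, their stabilities, or $\bar\rho$.

## 5 Gated Sequential Debate

Under (2), let $c_n$ be the largest correct share attainable after $n$ rounds. Let $\bar c_n$ be the correct share under always debate.

**Theorem 5.1 (One switch is optimal).** *For every question and horizon $n$, there is a smallest $k\in\{0,\dots,n\}$ with $\bar c_k\ge c_n$. Closing the first $n-k$ rounds and opening the last $k$ attains $c_n$. Moreover, $(c_j)$ is unimodal: each set $\{j:c_j\ge c\}$ is an interval of integers.*

**Interpretation.** It is enough to compare $n+1$ schedules. This list is the same for every question, although its best member depends on the question and its correct answer. By Lemma 3.1, that member is asymptotically optimal in expected correct share among all policies.

The proof shows that the gate should close when a fresh group, given only the remaining rounds, could exceed the share that the present group will reach. Unimodality forces these rounds to form one initial block.

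Winning a plurality also depends on how the wrong answers divide the remaining votes. For this goal we use the full range of weights $[0,\bar\rho]$, which Theorem 4.1(a) also allows.

**Theorem 5.2 (Winning the vote).** *Under (2), if some schedule of length $n$ makes $g$ the unique leader, then so does one of length $n$ with at most $2K-4$ switches.*

Sequential speaking also recovers everything that pulsing gains in correct share.

**Proposition 5.3 (Comparison of protocols).** *Every schedule under (1) satisfies $u_{n,g}\le\max_{k\le n}\bar c_k$.*

Thus ungated sequential debate, stopped at its best round, is at least as good in correct share as any gated simultaneous debate. Appendix C proves these three results.

## 6 A Worked Example

A single switch can change the outcome at moderate parameter values. Take

$$p=(0.80,\,0.19,\,0.01),\qquad\alpha=(1,\,0.3,\,0.05),\qquad g=2,\qquad\bar\rho=0.9.$$

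By equation (12) of Anonymous (2027), the equilibrium odds of answer 2 against answer 1 are $\frac{0.19(1-z)}{0.8(0.3-z)}$ for some $z\in[0,0.05)$. These odds are below $0.91$. Hence independent voting and debate at any constant strength both eventually fail.

Closed rounds drive the group to $(24,19,6)/49$, which also favors answer 1. One further open round gives approximately $(0.319,0.497,0.184)$ under (1) and $(0.109,0.630,0.260)$ under (2). For every large horizon, opening only the last round therefore gives accuracy tending to one as $N\to\infty$.

## 7 Discussion and Conclusion

Two protocols with identical equilibria can require very different gates. Simultaneous debate can need arbitrarily many switches, while sequential debate maximizes its correct share with one.

These are results about the answer-level model, with $N\to\infty$ at a fixed horizon, and we have not tested them on language models. The questions in Theorem 4.1 use probabilities exponentially small in $m$. We do not claim that the bound $2K-4$ is sharp.

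## A Auxiliary results

Throughout, $B=S+(1-\bar\rho)p\alpha^\top$ and $0^0=1$.

### A.1 Proof of Lemma 3.1

Both update maps are Lipschitz on the simplex, uniformly in $\rho\le\bar\rho$. Also, $\mathbb E\|\mu_0-p\|_1\le\sqrt{K/N}$. By induction on rounds, it suffices to show that the expected error of one round tends to zero, uniformly in the old state $\mu$ and the weight $\rho$. For simultaneous updates, conditional independence bounds this error by $\sqrt{K/N}$.

For sequential updates, let $v$ be the image of $\mu$ under (2). Let $\nu_i$ be the distribution of the first $i$ new answers, with $\nu_0=p$. Let $\chi_i$ be the distribution of the old answers of the remaining $N-i$ speakers. Sampling without replacement gives $\mathbb E\|\chi_i-\mu\|_1\le\sqrt{K/(N-i)}$.

Viewed as a unit vector, the next answer has conditional mean $P(\nu_i)\chi_i$, where $P(\nu)=S+[(1-\rho)p+\rho\nu]\alpha^\top$ is column-stochastic. Since $P(v)\mu=v$, this mean equals

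$$v+\rho(\alpha\cdot\mu)(\nu_i-v)+P(\nu_i)(\chi_i-\mu).$$

The sum of the first $i$ martingale differences has expected $\ell_1$ norm at most $\sqrt{Ki}$. Moreover, $\frac1i\sum_{j<i}(N-j)^{-1/2}\le2/\sqrt N$. Let $E_i\le2$ be the supremum of $\mathbb E\|\nu_i-v\|_1$ over $N\ge i$, $\mu$, and $\rho$. Then

$$E_i\le3\sqrt{K/i}+\frac{\bar\rho}{i}\sum_{j<i}E_j.$$

Hence $\limsup E_i\le\bar\rho\limsup E_i$, so $E_N\to0$. □

### A.2 Growth estimates

Under (1), write $\Pi_{j,n}(b)=\prod_{i=j}^{n-1}(s_b+z_i)$. Unrolling the recursion from time $j\le n$ gives

$$u_{j,b}\Pi_{j,n}(b)\le u_{n,b}\le u_{j,b}\Pi_{j,n}(b)+p_b\sum_{i=j+1}^n\Pi_{i,n}(b). \tag{3}$$

Starting from $p$, the fresh-draw term also gives

$$u_{t,b}\ge(1-\bar\rho)\alpha_{\min}\,p_b. \tag{4}$$

For $0<\Lambda<1<\Lambda+w$, let $Y$ take the values $\Lambda+w$ and $\Lambda$ with probabilities $\theta$ and $1-\theta$. Choose $\theta\in(0,1)$ so that $\mathbb E\log Y=0$. Define

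$$\Gamma_{\Lambda,w}(s)=\theta\log(s+w)+(1-\theta)\log s,\qquad\kappa(\Lambda,w)=\mathbb E[1/Y].$$

For $w=1$ we have $1-\theta=\log(1+\Lambda)/\log(1+1/\Lambda)$, so $\kappa=\sup_\Lambda\kappa(\Lambda,1)$.

**Lemma A.1.** *For $d>0$, the ratio $\Gamma_{\Lambda,w}(\Lambda+d)/\log(1+d)$ is positive and strictly less than $\kappa(\Lambda,w)$. It tends to $\kappa(\Lambda,w)$ as $d\downarrow0$.*

*Proof.* The numerator is $\mathbb E\log(1+d/Y)$, which gives positivity and the limit. Jensen's inequality gives $\mathbb E[1/Y]>1$. Jensen's and Bernoulli's inequalities then give

$$\mathbb E\log(1+d/Y)\le\log(1+d\,\mathbb E[1/Y])<\mathbb E[1/Y]\log(1+d).\qquad\square$$

## B Proofs for Simultaneous Debate

### B.1 Constant blocks and periodic pulses

In this subsection the answers are $f,r,g,h$, with

$$0=s_f<s_r<s_g<s_h<1,\qquad\alpha_r<\bar\rho.$$

We allow $p_h=0$, which gives three options. Put $\omega=(1-\bar\rho)\alpha_h$ and $\Gamma=\Gamma_{s_r,\bar\rho}$.

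**Lemma B.1 (Constant blocks).** *Let $\zeta>0$ and $u_0=p$. In any block of consecutive rounds with a constant weight, the number of rounds with $z_t>\alpha_r+\zeta$ is at most $C_0=\log(1/(\omega p_r))/\log(1+\zeta)$.*

*Proof.* Let the weight be $\rho$. We may assume $\rho>\alpha_r$. Put $Y_t=1-u_{t,f}$ and $w_t=\rho(1-s_rY_t)$. Since $a_t\le1-s_rY_t$, we have $z_t\le w_t$ and

$$Y_{t+1}\ge1-(1-s_rY_t)(1-\rho Y_t)=(s_r+w_t)Y_t.$$

The middle expression is increasing in $Y_t\in[0,1]$, and it fixes the point at which $w_t=\alpha_r$. Thus, once $w_t\le\alpha_r$, this persists throughout the block. Until then $Y_t$ increases, and it gains a factor of at least $1+\zeta$ in each round being counted. By (4), $\omega p_r\le Y_t\le1$, which proves the claim. □

**Lemma B.2 (Periodic pulses).** *For $0<\gamma<\Gamma(s_g)$, there are a periodic schedule of open and closed rounds and constants $\delta_0\in(0,1)$ and $C_1\ge1$, all independent of $p$, with the following property. From any initial state with $\alpha_hp\le u_0\le p/\alpha_h$,*

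$$u_{t,r}\le C_1p_r,\qquad u_{t,h}\le C_1p_he^{\Gamma(s_h)t}.$$

*If $u_{i,f}\ge1-\delta_0$ for all $i<t$, then also $u_{t,g}\ge p_ge^{\gamma t}/C_1$.*

*Proof.* Choose a positive rational $\theta'<\theta$ and a small $\delta_0$ such that

$$\theta'\log(s_g+\bar\rho(1-\delta_0))+(1-\theta')\log s_g\ge\gamma.$$

Open a fraction $\theta'$ of the rounds periodically. Every window of length $l$ then contains $\theta'l+O(1)$ open rounds.

Since $z_i\le\rho_i$ and $\theta'<\theta$, the product $\Pi_{j,t}(r)$ decays geometrically in $t-j$. Likewise, $\Pi_{j,t}(h)=O(e^{\Gamma(s_h)(t-j)})$, where $\Gamma(s_h)>0$. Summing in (3) proves the upper bounds. For the lower bound, use (3) and the fact that $z_i\ge\bar\rho u_{i,f}$ in open rounds. □

### B.2 Proof of Theorem 4.1

**The question.** Choose $\alpha_r<\bar\rho\xi$ and any $s_h\in(s_r,1)$. By Lemma A.1, taking $s_g$ sufficiently close to $s_r$ lets us choose $\beta,\beta'$ with

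$$0<\frac{\log(s_g+\alpha_r)}{\log(s_h+\alpha_r)}<\beta<\beta'<\frac{\Gamma(s_g)}{\Gamma(s_h)}<1. \tag{5}$$

Apply Lemma B.2 with some $\gamma\in(\beta'\Gamma(s_h),\Gamma(s_g))$. Choose $\delta\in(0,\delta_0/2)$ such that $G=s_g+\bar\rho(\xi-\delta)>1$. Choose an integer $L$ with $\delta G^L>1$, and then $\eta\in(0,1/4)$ with $2^L(C_1+1)\eta\le\delta/2$. None of these constants depends on $m$. For small $\varepsilon$, set

$$p_r=\eta,\qquad p_g=\varepsilon^{\beta'},\qquad p_h=\varepsilon,\qquad p_f=1-p_r-p_g-p_h.$$

**Part (a).** The function $\psi(z)=\log(s_g+z)-\beta\log(s_h+z)$ is increasing and at most $\log2$ on $[0,1]$. By (5), $\psi(\alpha_r)<0$. Choose $\zeta>0$ with $\sigma:=-\psi(\alpha_r+\zeta)>0$, and take $C_0$ from Lemma B.1.

Let $j_0\le n$ be the last time with $u_{j_0,g}\le2p_g$. We use only the assumption that $\rho_{j_0},\dots,\rho_{n-1}$ has at most $m$ switches. By (3) and (4), $\Pi_{j,n}(h)\le1/(\omega\varepsilon)$. For $j_0\le j\le n$, Lemma B.1 therefore gives

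$$\Pi_{j,n}(g)=\Pi_{j,n}(h)^\beta\exp\sum_{i=j}^{n-1}\psi(z_i)\le(\omega\varepsilon)^{-\beta}(2e^\sigma)^{C_0(m+1)}e^{-\sigma(n-j)}.$$

Applying (3) from time $j_0$ yields

$$u_{n,g}\le\frac{2\omega^{-\beta}(2e^\sigma)^{C_0(m+1)}}{1-e^{-\sigma}}\,\varepsilon^{\beta'-\beta}. \tag{6}$$

Take $\varepsilon=e^{-C_2m}$. For a sufficiently large constant $C_2$, the right side is below $\xi$ for all $m\ge1$. We also take $C_2$ large enough for the smallness conditions below.

**Part (b).** Run the periodic schedule, and put $t_\varepsilon=\lceil\gamma^{-1}\log(C_1/p_g)\rceil$. Since $\gamma>\beta'\Gamma(s_h)$, for small $\varepsilon$ we have

$$2^L\big(C_1e^{\Gamma(s_h)t_\varepsilon}+1\big)\varepsilon\le\delta/2.$$

Any round at most doubles $u_{t,b}+p_b$. Thus $u_r+u_h\le\delta$ up to time $t_\varepsilon$, and also for $L$ rounds after leaving the periodic schedule at any such time.

If $u_g<\delta$ held through time $t_\varepsilon$, then $u_f\ge1-\delta_0$ throughout. Lemma B.2 would give $u_{t_\varepsilon,g}\ge1$, a contradiction. From the first time that $u_g\ge\delta$, keep the gate open. While $u_g\le1-\xi$, we have $a_t\ge u_{t,f}\ge\xi-\delta$, so $u_g$ grows by a factor of at least $G$. It exceeds $1-\xi$ within $L$ rounds. The total length is at most $t_\varepsilon+L\le Cm$.

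For long horizons, note that closed rounds form a Markov chain with positive transition probabilities. They drive the state to its stationary law $\pi$, where $\pi_b\propto p_b/\alpha_b$. Since $\alpha_hp\le\pi\le p/\alpha_h$, the construction above also works from $\pi$. By continuity, the resulting finite schedule works after every sufficiently long closed prefix.

**Part (c).** By Lemma 3.1, with probability tending to one the oracle gate opens whenever $u_{t,g}>2p_g$. It then switches at most once from $j_0$ onward, so (6) applies.

The baseline-mode gate uses the reference $f$. Under any schedule, $a_t\le1-s_r\omega\eta$. Induction in (1) gives $u_{t,f}\le(1-s_r\omega\eta)p_f$ for $t\ge1$. With probability tending to one, this gate is therefore closed after round $0$, and (6) applies again.

In both cases $\mu_{n,g}<1/4$ with probability tending to one, so $g$ loses the vote. □

### B.3 Proof of Theorem 4.2

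For small $\varepsilon\ge0$, let $w_\varepsilon\in(0,\min_{b\ne g}\alpha_b)$ solve $(1-\varepsilon)\Phi(w_\varepsilon)=1/(1-\bar\rho)$. This root is unique and continuous in $\varepsilon$. It exceeds $\alpha_g$ because $x^\star>0$. Put

$$\Lambda_\varepsilon=1-w_\varepsilon,\qquad d_\varepsilon=s_g-\Lambda_\varepsilon>0,\qquad\ell_b=\frac{\alpha_b}{\alpha_b-w_\varepsilon},\qquad H_t=\sum_{b\ne g}\ell_bu_{t,b}.$$

We have $\ell_b\ge1$, $\ell_bs_b=\Lambda_\varepsilon\ell_b-\alpha_b$, and $\sum_{b\ne g}\ell_bp_b=1/(1-\bar\rho)$. Substituting in (1) gives

$$H_{t+1}=(\Lambda_\varepsilon+z_t)H_t+\alpha_gu_{t,g}+\frac{\bar\rho-\rho_t}{1-\bar\rho}a_t. \tag{7}$$

By (4), $\alpha_g\le H_t\le C$. Here and below, $C$ denotes constants independent of $\varepsilon$, time, and the schedule.

**Lemma B.3 (Completing the spread).** *For $\delta>0$ and $x<x^\star$, there is an $L$ such that, for all small $\varepsilon$, $L$ open rounds take every state with $u_g\ge\delta$ to one with $u_g>x$.*

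*Proof.* First let $\varepsilon=0$. Define a probability vector by $u^\star_g=x^\star$ and

$$u^\star_b=\frac{(1-\bar\rho)\alpha_gp^0_b}{\bar\rho(\alpha_b-\alpha_g)}\qquad(b\ne g).$$

Then $\alpha\cdot u^\star=\alpha_g/\bar\rho$ and $Bu^\star=s_gu^\star$. The vector $y_t=u_t-(u_{t,g}/x^\star)u^\star$ is supported on the rivals, and

$$y_{t+1}=(B+z_tI)y_t,\qquad u_{t+1,g}=(s_g+z_t)u_{t,g}.$$

On the rivals, $B$ is nonnegative and has left eigenvector $\ell$ with eigenvalue $\Lambda_0$. Each round therefore multiplies $\sum_{b\ne g}\ell_b|y_{t,b}|/u_{t,g}$ by at most $(\Lambda_0+1)/(s_g+1)<1$. So $y_t\to0$ uniformly over the stated initial states. Summing its coordinates gives $u_{t,g}\to x^\star$ uniformly.

Fix $L$ with $u_{L,g}>(x+x^\star)/2$ for all these states. Uniform continuity in the state and in $\varepsilon$ completes the proof. □

**No schedule is too fast.** By (7), $\sum_{i=j}^{n-1}\log(\Lambda_\varepsilon+z_i)\le C$ on every window. With $y=\log(\Lambda_\varepsilon+z)$, we have $\log(s_g+z)=\log(e^y+d_\varepsilon)$. This is convex in $y$, with slope in $(0,1)$. Its chord over $z\in[0,1]$ takes the value $\Gamma_\varepsilon:=\Gamma_{\Lambda_\varepsilon,1}(s_g)$ at $y=0$.

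Bounding by this chord gives $\Pi_{j,n}(g)\le Ce^{\Gamma_\varepsilon(n-j)}$. By (3), $u_{n,g}\le C\varepsilon e^{\Gamma_\varepsilon n}$. Lemma A.1 now gives

$$\tau_{\rm gate}\ge(1-o(1))\frac{\log(1/\varepsilon)}{\kappa\log(1+d_0)}.$$

**Always debate is fast enough.** Fix a small $\delta$ with $\delta'=\delta/(1-\delta)<d_0$. Suppose $u_{i,g}\le\delta$ for all $i<t$. Then $H_i\ge1-\delta$, so (7) gives $H_{i+1}\le(\Lambda_\varepsilon+\delta'+z_i)H_i$. The numbers $y_i=\log(\Lambda_\varepsilon+\delta'+z_i)$ thus satisfy $\sum_{i<t}y_i\ge-C$. The tangent at zero gives

$$\log(s_g+z_i)\ge\log(1+d_\varepsilon-\delta')+\frac{y_i}{1+d_\varepsilon-\delta'}.$$

Hence $u_{t,g}\ge\varepsilon(1+d_\varepsilon-\delta')^t/C$, which bounds the time needed to exceed $\delta$. Apply Lemma B.3, let $\varepsilon\downarrow0$, and then let $\delta\downarrow0$. We obtain

$$\tau_{\rm open}\le(1+o(1))\frac{\log(1/\varepsilon)}{\log(1+d_0)}.$$

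Together, the two estimates prove the upper bound.

**Sharpness.** Use the family of Appendix B.1 with $p_h=0$ and $p^0=(1-\eta,\eta)$ on $(f,r)$. Choose $s_r$, and then $\bar\rho>\alpha_r$ near one, so that

$$\kappa(s_r,\bar\rho)>\kappa',\qquad\frac{1-(1-\bar\rho)/s_r}{\bar\rho}>x.$$

By Lemma A.1, we can choose $s_g>s_r$, $\zeta>0$, and $\gamma$ with

$$\kappa'\log(s_g+\alpha_r+\zeta)<\gamma<\Gamma(s_g).$$

As $\eta\downarrow0$, $\Phi(\alpha_g)\to1/s_g<1/s_r$. We can therefore fix $\eta$ with $x^\star>x$ and $C_1\eta\le\delta_0/2$.

By Lemma B.2, pulsing reaches $u_g\ge\delta_0/2$ within $\gamma^{-1}\log(1/\varepsilon)+O(1)$ rounds. Lemma B.3 gives the same bound for $\tau_{\rm gate}$. For a schedule with $m$ switches, Lemma B.1 and (3) give

$$u_{n,g}\le\varepsilon(n+1)2^{C_0(m+1)}(s_g+\alpha_r+\zeta)^n,$$

where $C_0$ stays bounded as $\varepsilon\downarrow0$. If $m=o(\log(1/\varepsilon))$, reaching $x$ thus takes at least $(1-o(1))\log(1/\varepsilon)/\log(s_g+\alpha_r+\zeta)$ rounds. This exceeds $\kappa'\tau_{\rm gate}$ for small $\varepsilon$. □

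## C Proofs for Gated Sequential Debate

### C.1 The value of a fresh answer

Under (2), $u_t$ is the normalization of the solution of

$$v_0=p,\qquad v_{t+1}=Sv_t+(1-\rho_t)(\alpha\cdot v_t)p. \tag{8}$$

Given a terminal payoff $\lambda_0\in\mathbb R^K$, define

$$V_j=\lambda_j\cdot p,\qquad W_j=\max\{V_j,(1-\bar\rho)V_j\},\qquad\lambda_{j+1}=S\lambda_j+W_j\alpha. \tag{9}$$

**Lemma C.1.** *The maximum of $\lambda_0\cdot v_n$ over schedules is $V_n$. A schedule attains it exactly when, for every $j<n$, round $n-1-j$ is closed if $V_j>0$ and open if $V_j<0$.*

*Proof.* For $t=n-1-j$,

$$\lambda_j\cdot v_{t+1}=\lambda_{j+1}\cdot v_t-[W_j-(1-\rho_t)V_j](\alpha\cdot v_t).$$

The bracket is nonnegative and vanishes exactly under the stated condition. Sum over $j$ and use $\alpha\cdot v_t>0$. □

### C.2 Proof of Theorem 5.1

Fix $c>0$ and take $\lambda_0=e_g-c\mathbf1$. By Lemma C.1, $V_j$ has the sign of $c_j-c$. We first show that $\{j:V_j\ge0\}$ is an interval.

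If every $s_b=0$, then $V_{j+1}=W_j$ and the sign is constant. Otherwise the numbers $\varphi_j=\sum_bp_b\alpha_bs_b^j$ are positive. By Cauchy–Schwarz, $\varphi_{j+1}/\varphi_j$ is nondecreasing. Unrolling (9) and using $\sum_bp_bs_b^j=\sum_{i\ge j}\varphi_i$ gives

$$V_j=p_gs_g^j-c\sum_{i\ge j}\varphi_i+\sum_{i<j}W_i\varphi_{j-1-i}. \tag{10}$$

Let $k$ be the first index with $V_k\ge0$, and let $l$ be the first later index with $V_l<0$. If either does not exist, there is nothing to prove. Define

$$Q_j=c\sum_{i\ge j}\varphi_i+\sum_{i<k}|W_i|\varphi_{j-1-i}\quad(j\ge k),\qquad P_j=\sum_{k\le i<l}W_i\varphi_{j-1-i}\quad(j\ge l).$$

Then $Q_j>0$ and $P_j\ge0$. Put $R_j=p_gs_g^j/Q_j$. For $j\ge l$, equation (10) becomes

$$V_j=Q_j\left(R_j+\frac{P_j}{Q_j}-1\right)+\sum_{l\le i<j}W_i\varphi_{j-1-i}. \tag{11}$$

*The sequence $R_j$ is nonincreasing for $j\ge l$.* The sequence $Q_j$ is a nonnegative combination of the sequences $s_b^{j-k}$. By Cauchy–Schwarz, the multipliers $s_gQ_j/Q_{j+1}$ that take $R_j$ to $R_{j+1}$ are nonincreasing. Now $V_k\ge0$ gives $R_k\ge1$, and $V_l<0$ gives $R_l<1$. So some multiplier before $l$ is below one, and all later multipliers are too.

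*The sequence $P_j/Q_j$ is nonincreasing for $j\ge l$.* The sum $P_j$ uses only terms $\varphi_i$ with $i<j-k$, while $Q_j$ uses only terms with $i\ge j-k$. Passing to $j+1$ raises every index by one and keeps the coefficients. With $\varrho=\varphi_{j-k+1}/\varphi_{j-k}$, we get $P_{j+1}\le\varrho P_j$ and $Q_{j+1}\ge\varrho Q_j$.

The parenthesis in (11) is negative at $j=l$, so it is negative for all $j\ge l$. Since $W_i$ has the sign of $V_i$, induction gives $V_j<0$ for all $j\ge l$. This proves unimodality.

Now take $c=c_n$, so that $V_n=0$. Then $k\le n$, with $V_j<0$ for $j<k$ and $V_j\ge0$ for $k\le j\le n$. By Lemma C.1, closing $n-k$ rounds and then opening $k$ gives $\lambda_0\cdot v_n=0$, that is, $u_{n,g}=c_n$.

Finally, for each horizon $j\le k$, Lemma C.1 shows that always debate attains $V_j$. Hence $\bar c_j<c_n$ for $j<k$ and $\bar c_k\ge c_n$, which identifies $k$. □

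### C.3 Proof of Theorem 5.2

Group the answers into classes of equal stability, and let $D\le K$ be the number of classes.

**Lemma C.2 (Sign changes).** *If $\lambda_0\ne0$ is constant on classes, there are no indices $j_0<\dots<j_D$ for which the numbers $(-1)^iV_{j_i}$ are all nonnegative or all nonpositive.*

*Proof.* Merging each class into one answer leaves $V_j$ unchanged, so assume that the $D$ stabilities are distinct. Write $W_j=q_jV_j$ with $q_j\in\{1-\bar\rho,1\}$. Put $w_b=\sqrt{p_b\alpha_b}$ and $y_j(b)=\sqrt{p_b/\alpha_b}\,\lambda_j(b)$. Then

$$V_j=w\cdot y_j,\qquad y_{j+1}=J_jy_j,\qquad J_j=S+q_jww^\top.$$

Each $J_j$ is positive definite, because $S$ has at most one zero diagonal entry and $w$ is positive.

The vectors $w,Sw,\dots,S^{D-1}w$ are independent. In their Gram–Schmidt basis, $w$ is a positive multiple of the first basis vector, and every $J_j$ is tridiagonal with positive off-diagonal entries. Its Cholesky factorization is $J_j=F_jF_j^\top$, where $F_j$ is lower bidiagonal with positive entries on both diagonals.

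Concatenate these factors into a planar network with levels $1,\dots,D$. In each time step, a path may move down one level and then may move up one level. We have $V_j=\|w\|\,M_jy_0$, where the $d$-th entry of the row vector $M_j$ is the total weight of the paths from level $d$ at time $0$ to level $1$ at time $j$.

In a finite acyclic network, the determinant of a matrix of path weights is the signed sum of the weights of the vertex-disjoint path systems joining its sources to its sinks (Lindström, 1973; Gessel & Viennot, 1985). Apply this to the rows $M_{t_1},\dots,M_{t_D}$, where $t_1<\dots<t_D$. Planarity forces the path from level $d$ to end at time $t_d$, so all signs are positive. One such system exists: move all unfinished paths down one level just after each time $t_d$, and otherwise keep their levels. The determinant is therefore positive.

By Cramer's rule, any $D+1$ rows satisfy $\sum_i(-1)^i\Delta_iM_{j_i}=0$ with every $\Delta_i>0$. If the numbers $(-1)^iV_{j_i}$ had a common weak sign, they would all vanish. This would force $y_0=0$, a contradiction. □

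*Proof of Theorem 5.2.* If $D=1$, then $u_t=p$ under every schedule. So assume $D\ge2$.

Let $U$ be the set of attainable final states $u_n$. In the variables $x_t=(1-\rho_t)\,\alpha\cdot v_t$, recursion (8) and its constraints read

$$v_{t+1}=Sv_t+x_tp,\qquad(1-\bar\rho)\,\alpha\cdot v_t\le x_t\le\alpha\cdot v_t.$$

These conditions are linear. Hence the attainable vectors $v_n$ form a compact convex set, and so does its normalization $U$. All points of $U$ have positive entries. They lie in the affine space $A$ of vectors with sum one for which $u_b/p_b$ is constant on classes.

Suppose $g$ is the unique leader of $u\in U$. Let $p'$ be $p$ conditioned on the class of $g$. Then $g$ is also the unique leader of $p'$, and hence of every point on the segment from $u$ to $p'$. Since $p'\in A\setminus U$, the last point $u'$ of this segment in $U$ is a boundary point of $U$ relative to $A$.

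A supporting hyperplane at $u'$ gives a nonzero $\lambda_0$, constant on classes, with $\lambda_0\cdot u'=0$ and $\lambda_0\cdot u''\le0$ for all $u''\in U$. Thus $V_n=0$, and any schedule reaching $u'$ satisfies the condition of Lemma C.1. Its switches can occur only at adjacent pairs with $V_jV_{j+1}\le0$ and $j+1<n$.

Assign arbitrary signs to the zeros among $V_0,\dots,V_{n-1}$. The resulting sequence has at most $D-2$ sign changes. Otherwise $D$ alternating terms, followed by $V_n=0$, would contradict Lemma C.2.

Now assign those signs independently and uniformly. Each adjacent pair with $V_jV_{j+1}\le0$ produces a sign change with probability at least $1/2$. There are therefore at most $2(D-2)\le2K-4$ such pairs. □

### C.4 Proof of Proposition 5.3

Recursion (1) can be written as

$$u_{t+1}=(B+z_tI)u_t+(\bar\rho-\rho_t)a_tp.$$

By induction, $u_n$ is a nonnegative combination of $p,Bp,\dots,B^np$. Since its entries sum to one, it is a convex combination of their normalizations. By (8), these are the states of sequential always debate after $0,\dots,n$ rounds. Taking the $g$-th coordinate proves the claim. □
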